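# On the Relation between Regularized Preference Games and the Preference-Matching Goal in Language Model Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference matching asks a language model to produce each response in proportion to how much people prefer it. Unregularized preference games with smooth payoffs cannot achieve this goal, and it has been open whether regularization can. We answer this question by treating the payoff as a quality metric and the regularizer as a diversity metric. With five or more responses, we prove that the win-rate game fails for every pair of regularizers. If the players share a regularizer, the best worst-case KL error over $n$ responses is $(1+o(1))\log\log n$. We then construct a game that compares each pair of responses twice and matches preferences exactly. Two comparisons per pair are therefore necessary and sufficient.

## 1 Introduction

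Alignment from pairwise comparisons is a standard stage in training language models. Reinforcement learning from human feedback (RLHF) fits a reward model and maximizes it. Nash learning from human feedback (NLHF) instead solves a two-player game whose payoff is the probability of winning a comparison (Munos et al., 2024). Both approaches add a regularizer.

One goal of alignment is *preference matching*: if 60% of people prefer one response to another, the model should produce them in the ratio 60:40. RLHF achieves this with an entropy regularizer (Xiao et al., 2024). For games, Shi et al. (2025) prove that no smooth, learnable payoff makes the matching policy the unique solution. However, their game has no regularizer, whereas the games used in practice do. Their result leaves open whether a non-smooth payoff would help and, more importantly, whether some regularizer would.

We settle both questions with an idea from the evaluation of text generation. Li et al. (2020) require the real distribution, whatever it is, to be optimal under a quality metric and a diversity metric. This forces the diversity to be an integral of the quality, and the two then combine into a divergence. In a game, the quality of a response is its payoff against an opponent who is also optimizing. The question becomes whether any such opponent makes this quality integrable.

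For the win rate, we show that none does, with no smoothness, concavity or separability assumed of either regularizer. We also determine how close a shared regularizer can come. Finally, we characterize the payoffs that work against a fixed opponent. The simplest rewards a response for winning at least one of two comparisons.

## 2 Related Work

Munos et al. (2024) introduce NLHF with a KL regularizer, and Lee et al. (2026) analyze learning with general strongly convex regularizers. Liu et al. (2025) study when the unregularized solution is mixed. The closest work is Shi et al. (2025), who study transformed payoffs and prove the impossibility result above.

For a single player, Li et al. (2020) pair quality and diversity metrics that are sums of one-variable terms. Xiao et al. (2024) solve a related ordinary differential equation for the matching regularizer of RLHF. A one-variable function always has an integral, so the obstruction studied here does not arise in these works. Azar et al. (2024) introduce transformed payoffs against a fixed opponent. They recover RLHF with the unbounded logit payoff and argue for bounded ones.

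Our positive result uses the classical characterization of proper scoring rules (Shuford et al., 1966; Savage, 1971). Such rules also underlie direct preference optimization and its extensions (Rafailov et al., 2023; Zhou et al., 2026). There the comparison data enter a loss that is nonlinear in the policy, while here they enter a bilinear payoff. Our approximation bounds use sums of optimality inequalities around a cycle, as in Rockafellar (1966), and the rank bound of Wyner (1972).

## 3 Definition of Preference Games

### 3.1 A General Form of Payoff and Regularizer

Fix a prompt with $n$ responses. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, and $\mu\in\Delta^\circ$ a reference policy. Preferences follow the Bradley–Terry model: response $i$ beats response $j$ with probability $\sigma_{ij}=\sigma(r_i-r_j)$, where $\sigma(t)=1/(1+e^{-t})$.

For a fixed $\lambda>0$, the *target* is
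$$P_i\propto\mu_ie^{\lambda r_i}.$$
Uniform $\mu$ and $\lambda=1$ give the preference-matching policy. Other values give the optimum of KL-regularized RLHF. As $r$ varies, $P$ ranges over $\Delta^\circ$ and determines all preferences, so we index games by $P$.

A *payoff* is a function $\Psi:(0,1)\to\mathbb R$ of the win probability. Put
$$f(t)=\Psi(\sigma(t/\lambda))-\Psi(\tfrac12),\qquad t_{ij}=\log\frac{P_i/\mu_i}{P_j/\mu_j},\qquad A(P)_{ij}=f(t_{ij}).$$
The policy $Q$ maximizes, and the opponent $\nu$ minimizes,
$$J_P(Q,\nu)=Q^\top A(P)\nu+V(Q)-W(\nu).$$
The *regularizers* $V,W:\Delta\to\mathbb R\cup\{-\infty\}$ are arbitrary, so hard constraints are included. They may depend on $n,\mu,\lambda$ and $\Psi$, but not on the unknown rewards. An *equilibrium* is a saddle point of $J_P$ over the pairs at which both regularizers are finite.

We call $\Psi$ *constant-sum* if $\Psi(s)+\Psi(1-s)$ is constant, that is, if $f$ is odd. We call it a *$k$-comparison payoff* if it is the expectation of a fixed function of $k$ independent comparisons of the pair. These are exactly the polynomials of degree at most $k$.

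### 3.2 The Preference-Matching Goal

**Definition 1.** The triple $(\Psi,V,W)$ is *matching* if, for every $P\in\Delta^\circ$, there is a $\nu$ such that $(P,\nu)$ is an equilibrium of $J_P$.

This definition does not ask for uniqueness, which strengthens the negative results of Section 4. The games we construct will have unique equilibria.

We first remove smoothness from the unregularized result. We also allow a separate payoff when both players choose the same response.

**Theorem 1.** *Let $\varphi:(0,\infty)\to\mathbb R$ be any function, $C\in\mathbb R$ and $n\ge2$. Consider the matrix game with $A_{ii}=C$ and $A_{ij}=\varphi(P_i/P_j)$ for $i\ne j$. It cannot hold, for both $n$ and $n+1$ responses, that every $P\in\Delta^\circ$ is the unique maximin strategy of its game.*

Thus a payoff that does not depend on the number of responses needs a regularizer.

## 4 Analysis of Regularized Games

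We consider three settings: a shared regularizer, two arbitrary regularizers, and an opponent held at the reference policy. All proofs are in the appendix.

### 4.1 A Shared Regularizer

NLHF uses a constant-sum payoff and $V=W$.

**Theorem 2.** *Let $n\ge3$ and let $f$ be continuous and odd. There is a $V$ making $(\Psi,V,V)$ matching if and only if $f(t)=bt$ with $b\ge0$. In that case $V=-b\,\mathrm{KL}(\cdot\|\mu)$ on $\Delta^\circ$, up to a constant.*

A linear $f$ pays a multiple of $r_i-r_j$, so the only nontrivial matching game of this kind is RLHF itself. For bounded payoffs, we can quantify the failure.

**Theorem 3.** *Let $\mu$ be uniform, let $V=W$, and let $f$ be odd, bounded and strictly increasing. There is a constant $C$, depending only on $f$, such that the following hold for all large $n$.*

*(1) For every $V$ for which equilibria exist, and every selection $Q(P)$ of equilibrium policies, some $P$ satisfies*
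$$\mathrm{KL}(P\|Q(P))\ge\log\log n-2\log\log\log n-C,$$
$$\mathrm{TV}(P,Q(P))\ge1-C\frac{(\log\log n)^2}{\log n}.$$

*(2) Let $H_n=\sum_{k\le n}1/k$. Let $V$ be $0$ on the convex hull of the permutations of $(1/(kH_n))_{k\le n}$, and $-\infty$ elsewhere. Then every equilibrium policy satisfies $Q\ge P/H_n$ coordinatewise. Hence $\mathrm{KL}(P\|Q)\le\log\log n+o(1)$.*

The minimax KL error is therefore $(1+o(1))\log\log n$. To leading order, the best a regularizer can do is to rank the responses and apply Zipf's law.

### 4.2 Arbitrary Regularizers

Different regularizers give much more freedom, because $W$ can steer the opponent as a function of the rewards. Our main negative result shows that this freedom is not enough.

**Theorem 4.** *Let $f$ be continuous, odd and $C^\infty$ near $0$, with $f'(0)\ne0$. Suppose that*
$$f(t)=\kappa_1t+\kappa_2\sinh(t/2)+\kappa_3t^m+O(t^{m+2}),$$
*where $m\ge5$ is odd and $\kappa_3\ne0$. Let $n\ge m$ if $\kappa_2\ne0$, and $n\ge m+1$ if $\kappa_2=0$. Then, for every $\mu$, no regularizers $V,W$ make $(\Psi,V,W)$ matching.*

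The proof uses only distinct rewards arbitrarily close to zero. Bounding the rewards or excluding ties therefore does not help.

No nonzero function $\kappa_1t+\kappa_2\sinh(t/2)$ is bounded. Consequently, every bounded, real-analytic, constant-sum payoff with $\Psi'(\frac12)\ne0$ fails for all large $n$. Among payoffs continuous at $\frac12$, the constant-sum condition is necessary for Smith consistency of the unregularized game (Shi et al., 2025, Theorem 4.2).

### 4.3 Relationship with Divergence

We now drop the constant-sum condition and hold the opponent at $\mu$. The quality of a policy is $U(Q;P)=Q^\top A(P)\mu$.

**Theorem 5.** *Let $n\ge3$ and let $\Psi$ be bounded, strictly increasing and $C^1$. There is a $V$ such that every $P\in\Delta^\circ$ maximizes $U(\cdot\,;P)+V$ if and only if*
$$s^\lambda\Psi'(s)=(1-s)^\lambda\Psi'(1-s)\qquad\text{for all }s\in(0,1).\tag{1}$$
*In that case $V$ is unique on $\Delta^\circ$ up to a constant. With $z_i=Q_i/\mu_i$, it can be taken to be the concave function*
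$$V(Q)=-\sum_{i<j}\mu_i\mu_j\sup_{t\in\mathbb R}\,[z_if(t)+z_jf(-t)].\tag{2}$$
*Then $D(P\|Q)=-U(Q;P)-V(Q)$ is nonnegative and vanishes only at $Q=P$. If $W(\nu)=-c\|\nu-\mu\|_1$ with $c>\sup|f|$, the unique equilibrium of $J_P$ is $(P,\mu)$.*

For $\lambda=1$, condition (1) says that $\Psi$ is a symmetric proper scoring rule. As in Li et al. (2020), correctly paired quality and diversity combine into a divergence. The diversity is now a sum over pairs of responses.

## 5 Options for Payoff-Regularizer Pairs

### 5.1 The Win Rate

For a nonconstant one-comparison payoff, $f$ is a nonzero multiple of $\tanh(t/(2\lambda))$. Its cubic and quintic Taylor coefficients have opposite signs, while those of $\sinh(t/2)$ have the same sign. Theorem 4 therefore applies with $\kappa_2\ne0$ and $m=5$. With five or more responses, the win rate cannot be made matching for any $\mu$ or $\lambda$.

### 5.2 The Proposed Pair

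**Theorem 6.** *A strictly increasing polynomial payoff satisfying (1) exists if and only if $\lambda$ is an integer. Its least possible degree is $\lambda+1$. Up to a positive affine transformation, the only such payoff of that degree is $\Psi(s)=1-(1-s)^{\lambda+1}$. Its regularizer (2) is, up to a constant,*
$$V(Q)=\frac12\sum_{i,j}\mu_i\mu_j\frac{z_iz_j}{(z_i^{1/\lambda}+z_j^{1/\lambda})^\lambda},$$
*where $0/0=0$.*

For preference matching, take uniform $\mu$ and $\lambda=1$. Compare the policy's response with the opponent's twice, and pay $1$ if it wins at least once. The regularizers are
$$V(Q)=\frac1{2n}\sum_{i,j}\frac{Q_iQ_j}{Q_i+Q_j},\qquad W(\nu)=-\|\nu-\mu\|_1.$$
The unique equilibrium policy is $P$, and the divergence is
$$D(P\|Q)=\frac1{2n}\sum_{i,j}(Q_i+Q_j)\Big(\sigma_{ij}-\frac{Q_i}{Q_i+Q_j}\Big)^2.$$

A constant payoff cannot single out every target. Together with Section 5.1, this gives the answer to our question: **for $n\ge5$, two comparisons per pair are necessary and sufficient for a regularized game to have the preference-matching policy as its unique solution.**

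## 6 Discussion

Our results concern population equilibria under Bradley–Terry preferences, and we make no claim about the cost of learning them. The comparison count refers to payoffs of the form in Section 3.1.

Some cases remain open. We do not classify payoffs that are not constant-sum when the opponent adapts. Theorem 4 also does not decide the unbounded payoffs $\kappa_1t+\kappa_2\sinh(t/2)$ with $\kappa_2\ne0$, or the win rate with distinct regularizers and three or four responses.

## 7 Conclusion

We studied when the payoff and regularizers of a preference game are compatible with preference matching. No regularizers repair the win rate, and a shared regularizer loses $(1+o(1))\log\log n$ in KL divergence at best. A second comparison, paired with a harmonic-mean diversity, gives exact matching.

# Appendix

## A Preliminaries

**Standard facts.** A locally Lipschitz function is differentiable almost everywhere, and this derivative is its distributional derivative. If $(Q,\nu)$ and $(Q',\nu')$ are saddle points, so is $(Q,\nu')$. When $f$ is odd and $V=W$, the function $J_P$ is antisymmetric. Hence $(Q,Q)$ is then an equilibrium whenever $(Q,\nu)$ is.

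**Moment coordinates.** Let $E=\{\xi\in\mathbb R^n:\sum_i\mu_i\xi_i=0\}$. Gradients are taken in $E$ for the inner product $\langle\xi,\zeta\rangle=\sum_i\mu_i\xi_i\zeta_i$. Put $S_k(\xi)=\sum_i\mu_i\xi_i^k$, so that $S_1=0$. We give $S_k$ and $\mathrm dS_k$ *weight* $k$.

By the Vandermonde determinant, $S_2,\dots,S_n$ are local coordinates on $E$ near any point with distinct entries. Fix a small open ball $\Omega$ whose closure lies in such a chart, and write $\partial_l=\partial/\partial S_l$. Define vector fields by $X_kw=\langle\nabla w,\xi^k\rangle$, with powers taken entrywise. Then
$$X_kS_l=l(S_{l+k-1}-S_{l-1}S_k).\tag{3}$$

**Orders of magnitude.** For distributions on $\Omega$, we write $T_\epsilon=O(\epsilon^q)$ if there are $C,N$ with $|T_\epsilon(\phi)|\le C\epsilon^q\|\phi\|_{C^N}$ for all test functions $\phi$ and small $\epsilon>0$. This property is preserved by differentiation on $\Omega$. It is also preserved by multiplication by smooth functions whose derivatives of each order are bounded uniformly in $\epsilon$.

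For a Lipschitz function $w$, put $w_\epsilon(\xi)=w(\epsilon\xi)$. Then $X_1w_\epsilon=\epsilon\partial_\epsilon w_\epsilon$.

## B Proof of Theorem 1

Suppose $P\in\Delta^\circ$ is the unique maximin strategy of an $n\times n$ game. We claim that all entries of $P^\top A$ are equal. Otherwise at most $n-1$ of them are minimal. Requiring these to change at the same rate imposes at most $n-2$ linear conditions on a direction $v$ with $\sum_iv_i=0$. So there is a solution $v\ne0$, and we can choose its sign to make the rate nonnegative. Then $P+\epsilon v$ is also maximin for small $\epsilon>0$, a contradiction.

Now assume the property holds for both sizes. By homogeneity,
$$Cx_j+\sum_{i\ne j}x_i\varphi(x_i/x_j)$$
is independent of $j$ for all positive vectors $x$ of length $n$ or $n+1$ with distinct entries. Appending an entry $z$ adds $z\varphi(z/x_j)$ to this expression. Hence $\varphi(z/x_1)=\varphi(z/x_2)$, and $\varphi$ equals a constant $c$ away from $1$.

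The expression becomes $c\sum_ix_i+(C-c)x_j$, so $C=c$. For $P$ with distinct entries, $A$ is then constant and every strategy is maximin. This contradicts uniqueness. ∎

## C Lemmas

Lemma 1 is the integrability requirement. Lemmas 2 and 3 are the analytic and algebraic parts of Theorem 4.

### C.1 Lemma 1

**Lemma 1.** *Let $O\subset\Delta^\circ$ be open and let $u:O\to\mathbb R^n$ be locally bounded. Suppose that $V$ is finite on $O$ and that each $P\in O$ maximizes $Q^\top u(P)+V(Q)$. Then $V$ is locally Lipschitz on $O$, and the form $\theta=\sum_iu_i\,\mathrm dP_i$ equals $-\mathrm dV$ almost everywhere. In particular, $\mathrm d\theta=0$ as a distribution.*

*Proof.* We have $V(P')-V(P)\le-(P'-P)^\top u(P)$. Exchanging $P$ and $P'$ gives the Lipschitz bound. Wherever $V$ is differentiable, the inequality forces $\mathrm dV=-\theta$. ∎

### C.2 Lemma 2

For odd $p\ge3$, define
$$Lw=\sum_{k=1}^{p-1}c_k\,(X_kw)\,\mathrm dS_{p+1-k},\qquad c_k=\frac{(-1)^k}{p+1-k}\binom pk.$$
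Note that $c_1=-1$ and $c_{p-1}=p/2$. In this lemma, "polynomial" means a weighted homogeneous polynomial in $S_2,\dots,S_n$.

**Lemma 2.** *Let $n\ge p+1$ and $1\le q\le n+2-p$. Let $w$ be Lipschitz near $0\in E$, with $w(0)=0$. Suppose that on $\Omega$*
$$\mathrm d(Lw_\epsilon)=\epsilon^q\Theta+O(\epsilon^{q+1}),$$
*where $\Theta$ is a polynomial 2-form of weight $q+p$. Then there is a polynomial $h$ of weight $q$ such that $\nabla(w-h)_\epsilon=O(\epsilon^{q+1})$.*

*Proof.* Say that a family has *type* $j$ if it equals $\epsilon^qG+O(\epsilon^{q+1})$ for a polynomial $G$ of weight $j$, where $G=0$ if $j<0$. By hypothesis, the coefficient of $\mathrm dS_l\wedge\mathrm dS_{l'}$ in $\mathrm d(Lw_\epsilon)$ has type $q+p-l-l'$. We use two rules.

*Integration.* If $c\ge0$ and $(\epsilon\partial_\epsilon+c)\partial_lw_\epsilon$ has type $j$, then so does $\partial_lw_\epsilon$. To see this, multiply by $\epsilon^{c-1}$ and integrate from $0$. There is no boundary term at $0$, because $w_\epsilon\to0$ uniformly.

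*Multiplication.* Multiplying by a polynomial adds its weight to the type. By (3), $X_kS_i$ is a polynomial of weight $i+k-1$ whenever $i+k-1\le n$. If $i+k-1>n$ and $k\le p-1$, then $i>q$. In that case $X_kS_i$ and its derivatives multiply only families of negative type below, so the products are $O(\epsilon^{q+1})$.

We show by descending induction that $\partial_lw_\epsilon$ has type $q-l$.

**(1) The case $l>p$.** The coefficient of $\mathrm dS_l\wedge\mathrm dS_p$ is $-\partial_lX_1w_\epsilon=-\epsilon\partial_\epsilon\partial_lw_\epsilon$. It has type $q-l$, and the integration rule applies.

**(2) The case $3\le l\le p$.** Put $k=p+2-l$. The coefficient of $\mathrm dS_{p+1}\wedge\mathrm dS_{l-1}$ has type $q-l$ and equals $c_k$ times
$$\partial_{p+1}X_kw_\epsilon=\sum_{i=2}^n(X_kS_i)\,\partial_i\partial_{p+1}w_\epsilon+\sum_{i=2}^n\partial_{p+1}(X_kS_i)\,\partial_iw_\epsilon.$$
The first sum has type $q-l$ by case (1). In the second sum, (3) shows that the terms with $i<l$ vanish and that the term $i=l$ is $l\,\partial_lw_\epsilon$. The terms with $i>l$ have type $q-l$ by induction. So $\partial_lw_\epsilon$ has type $q-l$.

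**(3) The case $l=2$.** The coefficient of $\mathrm dS_2\wedge\mathrm dS_p$ has type $q-2$ and equals
$$-\partial_2X_1w_\epsilon-\tfrac p2\,\partial_pX_{p-1}w_\epsilon.$$
Expand $\partial_pX_{p-1}w_\epsilon$ as in case (2). Since $X_{p-1}S_2=2S_p$, it equals $2\partial_2w_\epsilon$ plus terms already known to have type $q-2$. Thus $(\epsilon\partial_\epsilon+p)\partial_2w_\epsilon$ has type $q-2$, and the integration rule applies.

We conclude that $\mathrm dw_\epsilon=\epsilon^q\sum_lG_l\,\mathrm dS_l+O(\epsilon^{q+1})$, with $G_l$ of weight $q-l$. The form $\sum_lG_l\,\mathrm dS_l$ is a limit of exact forms, so it is closed. By Euler's identity it equals $\mathrm dh$, where $h=q^{-1}\sum_llS_lG_l$. Since $h_\epsilon=\epsilon^qh$, the lemma follows. ∎

### C.3 Lemma 3

For formal power series $\alpha$ and $g$, define
$$T(s,t)=(\partial_t^2+\partial_t)\big[\alpha(t)\,(g(s-t)-g(s))\big],\qquad B(\alpha,g)=T(s,t)-T(t,s).$$
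Let $g_0(u)=8(\cosh(u/2)-1)=u^2+O(u^4)$.

**Lemma 3.** *Let $\alpha(0)=1$. Let $g=\kappa g_0+\eta u^D+O(u^{D+2})$ be even, with $\eta\ne0$ and $D\ge4$. Then $B(\alpha,g)$ has a nonzero term of degree at most $D-1$ if $\kappa\ne0$, and of degree at most $D$ if $\kappa=0$.*

*Proof.* Write $u=s-t$, $\beta=2\alpha'+\alpha$ and $\gamma=\alpha''+\alpha'$. For any even $g$, differentiation gives
$$\begin{aligned}B={}&(\alpha(t)-\alpha(s))g''(u)-(\beta(t)+\beta(s))g'(u)+(\gamma(t)-\gamma(s))g(u)\\&-\gamma(t)g(s)+\gamma(s)g(t).\end{aligned}\tag{4}$$
When $g=\eta u^D+O(u^{D+2})$, the first line, as a series in $u$ and $t$, is
$$-\eta D\,[(D+3)\alpha'(t)+2\alpha(t)]\,u^{D-1}+O(u^D).\tag{5}$$
The second line is then $-\eta\gamma(0)(s^D-t^D)$ plus terms of higher degree.

**(1) The case $\kappa=0$.** Suppose $B$ vanishes through degree $D$. The first line of (4) is divisible by $u^2$ and $s^D-t^D$ is not, so $\gamma(0)=0$. The bracket in (5) must then vanish through degree one. With $c=-2/(D+3)$, this gives $\alpha'(0)=c$ and $\alpha''(0)=c^2$. So $\gamma(0)=c^2+c\ne0$, a contradiction.

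**(2) The case $\kappa\ne0$.** Let $\alpha_0(t)=(1+4e^{-t/2})/5$. With $x=e^{s/2}$ and $y=e^{t/2}$,
$$\alpha_0(t)(g_0(s-t)-g_0(s))=\tfrac45\big[x(4y^{-2}-3y^{-1}-1)+x^{-1}(y+3-4y^{-1})\big].$$
The operator $\partial_t^2+\partial_t$ multiplies $y^k$ by $k(k+2)/4$. For this pair we get $T=(3x/y+3y/x+4/(xy))/5$, which is symmetric. So $B(\alpha_0,g_0)=0$, and bilinearity gives
$$B(\alpha,g)=B(\alpha_0,g-\kappa g_0)+B(\alpha-\alpha_0,g).$$
By (5) and $\alpha_0'(0)=-2/5$, the lowest-degree part of the first term is $\frac25\eta D(D-2)u^{D-1}\ne0$. If $\alpha=\alpha_0$, we are done.

Otherwise $\alpha-\alpha_0=\delta t^j+\cdots$ with $\delta\ne0$ and $j\ge1$. The lowest-degree part of the second term is $\kappa\delta B_j$, where $B_j$ is the antisymmetrization of $\partial_t^2[t^j(t^2-2st)]$:
$$B_j=(j+1)\big[(j+2)(t^j-s^j)-2j(st^{j-1}-s^{j-1}t)\big]\ne0.$$
Cancellation through degree $D-1$ requires that $j=D-1$ and that $B_j$ is a multiple of $(s-t)^j$. Then $j\ge3$ is odd and $\partial_sB_j(1,1)=0$. But $\partial_sB_j(1,1)=j(j+1)(j-6)$, which is nonzero for odd $j$. ∎

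## D Proof of Theorem 2

If $(\Psi,V,V)$ is matching, then $(P,P)$ is an equilibrium for every $P$. By Lemma 1, the form
$$\theta=\sum_{i,j}P_jf(t_{ij})\,\mathrm dP_i=\sum_{i<j}P_iP_jf(t_{ij})\,\mathrm dt_{ij}$$
is closed. For smooth $f$,
$$\mathrm d\theta=-2\sum_{i<j}f(t_{ij})\,\mathrm dP_i\wedge\mathrm dP_j.$$
Locally uniform approximation extends this identity to continuous $f$, in the sense of distributions. Evaluating on the tangent vectors $e_1-e_3$ and $e_2-e_3$ gives
$$f(t_{12})+f(t_{23})=f(t_{12}+t_{23}).$$
The two arguments are arbitrary, so $f(t)=bt$. Then $\theta=b\,\mathrm d\,\mathrm{KL}(P\|\mu)$, which determines $V$ on $\Delta^\circ$.

With $V=-b\,\mathrm{KL}(\cdot\|\mu)$, each player maximizes $-b\,\mathrm{KL}(\cdot\|P)$ up to a constant. This is maximal at $P$ exactly when $b\ge0$, which completes both directions. ∎

## E Proof of Theorem 3

### E.1 Conclusion 1

Rescale $f$ and $V$ so that $\sup f=1$. Put $k=\lceil\log n\rceil$, $N=\lfloor\log n/\log k\rfloor$ and $I_t=\{1,\dots,k^t\}$. Choose $M\ge\log n$ with $f(M+1)\ge1-1/N$.

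For $1\le t\le N$, let $P^t$ be proportional to $e$ on $I_{t-1}$, to $1$ on $I_t\setminus I_{t-1}$, and to $e^{-M}$ elsewhere. Then
$$P^t(I_t\setminus I_{t-1})\ge1-\frac4{k-1}.\tag{6}$$
Write $Q^t=Q(P^t)$, $s_t=Q^t(I_t)$ and $c_t=Q^t(I_t\setminus I_{t-1})$. Put $\delta=f(1)\min_tc_t-1/N$.

Let $u^t=A(P^t)Q^t$. Since $(Q^t,Q^t)$ is an equilibrium and $A(P^t)$ is skew-symmetric,
$$V(Q^t)-V(Q)\ge Q^\top u^t\qquad\text{for all }Q.\tag{7}$$
The columns of $A(P^t)$ outside $I_t$ are nonnegative, so $u_i^t\ge-s_t$ for all $i$. For $i\in I_{t-1}$,
$$u_i^t=f(1)c_t+f(M+1)(1-s_t)\ge1-s_t+\delta.$$
Taking $Q=Q^{t-1}$ in (7), for $t\ge2$, gives
$$V(Q^t)-V(Q^{t-1})\ge s_{t-1}-s_t+\delta s_{t-1}.$$
Taking $t=1$ and $Q=Q^j$ gives $V(Q^1)-V(Q^j)\ge-s_1$. Adding these inequalities around the cycle $1,2,\dots,j,1$ yields
$$s_j\ge\delta\sum_{t<j}s_t.$$

If $\delta\ge1/N$, then $s_1\ge1/N$, and
$$N\ge\sum_{t\le N}s_t\ge(1+\delta)^{N-1}/N.$$
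Since $\delta\le1$, this forces $\delta\le4\log N/(N-1)$. In either case, some $t$ has
$$c_t=O\Big(\frac{\log N}N\Big)=O\Big(\frac{(\log\log n)^2}{\log n}\Big).$$
Together with (6), this gives the total variation bound. Data processing for the event $I_t\setminus I_{t-1}$ gives
$$\mathrm{KL}(P^t\|Q^t)\ge\Big(1-\frac4{k-1}\Big)\log\frac1{c_t}-\log2,$$
and the KL bound follows.

### E.2 Conclusion 2

The game is bilinear on compact convex sets, so equilibria exist. For any $\nu$, the entries of $A(P)\nu$ are ordered exactly as those of $P$, because $f$ is strictly increasing. A best response is therefore a mixture of vertices that each give mass $1/(jH_n)$ to the response of rank $j$, with ties broken in some way. That response has $P_i\le1/j$. Every such vertex is thus at least $P/H_n$, and so is every mixture of them. Hence $\mathrm{KL}(P\|Q)\le\log H_n$. ∎

## F Proof of Theorem 4

Suppose $(\Psi,V,W)$ is matching. Write $f(t)=f_1t+f_pt^p+O(t^{p+2})$ with $f_p\ne0$. Then $p=3$ if $\kappa_2\ne0$, and $p=m$ otherwise. In both cases $n\ge p+1$.

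We approximate the opponent by smooth ones, gaining one order at a time, as in the rescaling arguments of elliptic regularity theory. We then apply Lemma 3 to the last approximation.

### F.1 The Opponent Is a Gradient

Write $P_i=\mu_i(1+\xi_i)$ and write the equilibrium opponent as $\nu_j=\mu_j(1+\rho_j(\xi))$, where $\xi,\rho\in E$. Let $K(a,b)=f(\log(1+a)-\log(1+b))$. By Lemma 1, the form
$$\theta[\rho]=\sum_{i,j}\mu_i\mu_j(1+\rho_j)K(\xi_i,\xi_j)\,\mathrm d\xi_i$$
is closed.

Let $y(\xi)$ be the orthogonal projection onto $E$ of the vector $(-\sum_iP_iK(\xi_i,\xi_j))_j$. Then $y(\xi)=f_1\xi+O(|\xi|^2)$, so $y$ is a diffeomorphism near $0$. Define
$$\omega(y)=\sup_{\nu\in\Delta}\{\langle\nu/\mu-1,y\rangle+W(\nu)\}.$$
The equilibrium opponent attains this supremum at $y(\xi)$. Since $\Delta$ is bounded, $\omega$ is finite, convex and Lipschitz, and $\rho(\xi)$ is a subgradient at $y(\xi)$. Thus $\rho(\xi)=\nabla\omega(y(\xi))$ for almost every small $\xi$.

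### F.2 Smooth Opponents

Let $\omega^*(y)$ be a polynomial in $S_2(y),\dots,S_n(y)$ without constant term, and put $\rho^*(\xi)=\nabla\omega^*(y(\xi))$.

Averaging a power series in $\xi_j$ against $\mu$ replaces $\xi_j^k$ by $S_k$. Also $\nabla S_k(y)=k(y^{k-1}-S_{k-1}(y))$. Hence the Taylor series of $1+\rho_j^*$ is a series in $\xi_j,S_2,S_3,\dots$, with coefficients independent of $j$. Let $R(\xi_j)$ be its part free of the symbols $S_k$. Since $\rho^*(0)=0$, we have $R(0)=1$.

Because $\rho^*\in E$, the coefficient of $\mu_i\,\mathrm d\xi_i$ in $\theta[\rho^*]$ is
$$K(\xi_i,0)+\sum_j\mu_j(1+\rho_j^*)\,[K(\xi_i,\xi_j)-K(\xi_i,0)].$$
The bracket vanishes at $\xi_j=0$, so the averaging always contributes one factor $S_k$. Using $\sum_i\mu_i\xi_i^{l-1}\mathrm d\xi_i=\mathrm dS_l/l$, we obtain the Taylor expansion
$$\theta[\rho^*]\sim\sum_{l\ge2}\Big(\text{const}+\sum_{k\ge2}N_{lk}S_k+\text{products of two or more moments}\Big)\mathrm dS_l.$$
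Here $N_{lk}$ is the coefficient of $a^lb^k$ in
$$H(a,b)=R(b)\int_0^a[K(a',b)-K(a',0)]\,\mathrm da'.$$

Let $\Theta_j$ be the part of weight $j$ in the expansion of $\mathrm d\theta[\rho^*]$. For $j\le n+2$, it involves only the coordinates $S_2,\dots,S_n$. Its terms with constant coefficients are
$$\sum_{k<l,\ k+l=j}(N_{lk}-N_{kl})\,\mathrm dS_k\wedge\mathrm dS_l.\tag{8}$$

### F.3 Improving the Approximation

Define
$$w(\xi)=\frac{f_p}{f_1}\big[\omega(y(\xi))-\omega^*(y(\xi))-\omega(0)\big].$$
This function is Lipschitz near $0$, and $w(0)=0$. By the chain rule, $\rho-\rho^*=(f_p^{-1}I+O(|\xi|))\nabla w$ almost everywhere, with a smooth matrix factor.

The linear part of $f$ contributes to $K$ a function of $a$ plus a function of $b$. It drops out of $\theta[\rho]-\theta[\rho^*]$, because both $\rho-\rho^*$ and $\mathrm d\xi$ have $\mu$-mean zero. The rest of $K$ is $f_p(a-b)^p$ plus terms of higher order. The binomial theorem now gives
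$$\theta[\rho]-\theta[\rho^*]=Lw+M(\xi)\nabla w,$$
where $M(\xi)$ maps vectors linearly to 1-forms, is smooth in $\xi$, and is $O(|\xi|^{p+1})$.

Pull this identity back by $\xi\mapsto\epsilon\xi$, divide by $\epsilon^p$, and use $\mathrm d\theta[\rho]=0$. For every $q\ge1$, we get on $\Omega$
$$\mathrm d(Lw_\epsilon)+\epsilon\,\mathrm d(M_\epsilon\nabla w_\epsilon)+\sum_{j\le q+p}\epsilon^{j-p}\Theta_j=O(\epsilon^{q+1}).\tag{9}$$
Here $M_\epsilon(\xi)=\epsilon^{-p-1}M(\epsilon\xi)$, whose derivatives of each order are bounded uniformly in $\epsilon$.

We claim that for each $q=1,\dots,n+3-p$, some choice of $\omega^*$ gives $\nabla w_\epsilon=O(\epsilon^q)$. For $q=1$, take $\omega^*=0$ and use the Lipschitz bound.

Suppose the claim holds for $q$. The first term of (9) is $O(\epsilon^q)$ and the second is $O(\epsilon^{q+1})$. Therefore, on $\Omega$,
$$\Theta_j=0\ \text{ for }j<q+p,\qquad\mathrm d(Lw_\epsilon)=-\epsilon^q\Theta_{q+p}+O(\epsilon^{q+1}).\tag{10}$$
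If $q\le n+2-p$, Lemma 2 supplies a polynomial $h$ of weight $q$. Add $f_1^{1-q}f_p^{-1}h$ to $\omega^*$. This replaces $w$ by $w-h$ plus a smooth function that is $O(|\xi|^{q+1})$, which proves the claim for $q+1$.

At $q=n+3-p$, the first part of (10) gives $\Theta_j=0$ on $\Omega$ for all $j\le n+2$. These forms are polynomial in the coordinates, so all their coefficients vanish. By (8),
$$N_{lk}=N_{kl}\qquad\text{whenever }k,l\ge2\text{ and }k+l\le n+2.\tag{11}$$

### F.4 The Contradiction

By (11), the series $\partial_a^2\partial_b^2H$ is symmetric through degree $n-2$. Substitute $s=\log(1+a)$ and $t=\log(1+b)$, and put
$$\alpha(t)=e^{-t}R(e^t-1),\qquad g=f'-f'(0).$$
Then $\partial_a^2H=e^{t-s}\alpha(t)(g(s-t)-g(s))$ and $\partial_b^2=e^{-2t}(\partial_t^2-\partial_t)$. Hence
$$\partial_a^2\partial_b^2H=e^{-s-t}\,T(s,t),$$
with $T$ as in Section C.3. So $B(\alpha,g)$ vanishes through degree $n-2$.

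Lemma 3 applies with $D=m-1$, $\kappa=\kappa_2/16$ and $\eta=m\kappa_3$. It gives a nonzero term of degree at most $m-2$ if $\kappa_2\ne0$, and at most $m-1$ otherwise. In both cases this degree is at most $n-2$, a contradiction. ∎

## G Proof of Theorem 5

With $s=\sigma(t/\lambda)$, we have $e^t=(s/(1-s))^\lambda$ and $f'(t)=\Psi'(s)s(1-s)/\lambda$. So (1) is equivalent to
$$e^tf'(t)=f'(-t).\tag{12}$$

**Necessity.** Put $x_i=P_i/\mu_i$. By Lemma 1, $\theta=\sum_{i,j}\mu_jf(t_{ij})\,\mathrm dP_i$ is closed, and it determines $V$ on $\Delta^\circ$ up to a constant. We have
$$\mathrm d\theta=\sum_{i<j}k(x_i,x_j)\,\mathrm dP_i\wedge\mathrm dP_j,\qquad k(x,y)=\frac{f'(\log(x/y))}{y}-\frac{f'(\log(y/x))}{x}.$$
Evaluating on $e_1-e_3$ and $e_2-e_3$ gives $k(x_1,x_2)=k(x_1,x_3)-k(x_2,x_3)$. Since $k$ is homogeneous of degree $-1$, this holds for all positive triples.

Let $a(x)=k(x,1)$. Then $a(xy)-a(y)=k(xy,y)=a(x)/y$. Exchanging $x$ and $y$ gives $a(x)(1-1/y)=a(y)(1-1/x)$. So $a(x)=c_0(1-1/x)$ for a constant $c_0$, that is,
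$$f'(t)-e^{-t}f'(-t)=c_0(1-e^{-t}).$$
The left side is integrable on $(0,\infty)$, because $f$ is monotone and bounded. Hence $c_0=0$, which is (12).

**Sufficiency.** Let $\phi_{ij}(t)=z_if(t)+z_jf(-t)$. Then $U(Q;P)=\sum_{i<j}\mu_i\mu_j\phi_{ij}(t_{ij})$, so
$$D(P\|Q)=\sum_{i<j}\mu_i\mu_j\big[\sup\phi_{ij}-\phi_{ij}(t_{ij})\big]\ge0.$$
By (12), $\phi_{ij}'(t)=f'(t)(z_i-z_je^t)$. Suppose $z_i$ and $z_j$ are not both zero. Since $f$ is strictly increasing, $\phi_{ij}$ has its unique maximum over $[-\infty,\infty]$ at $\log(z_i/z_j)$. Some $z_i$ is positive, so $D(P\|Q)=0$ exactly when $z_i/z_j=e^{t_{ij}}$ for all $j$. This means $Q=P$.

The function (2) is concave, being the negative of a sum of suprema of linear functions. Finally, $|Q^\top A(P)(\nu-\mu)|\le\sup|f|\cdot\|\nu-\mu\|_1$, so $\mu$ is the unique best response to every $Q$. The unique best response to $\mu$ is $P$. ∎

## H Proof of Theorem 6

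Suppose a nonconstant polynomial $\Psi$ satisfies (1), and let $\Psi'$ vanish to order $j_0$ at $0$ and to order $j_1$ at $1$. Comparing orders in (1) as $s\to0$ gives $\lambda+j_0=j_1$. So $\lambda$ is an integer and $(1-s)^\lambda$ divides $\Psi'$. Hence $\deg\Psi\ge\lambda+1$, with equality exactly when $\Psi'$ is a multiple of $(1-s)^\lambda$. Such a derivative satisfies (1).

For $\Psi(s)=1-(1-s)^{\lambda+1}$, we have $f=2^{-\lambda-1}-(1-s)^{\lambda+1}$. The supremum in (2) is reached at $s=z_i^{1/\lambda}/(z_i^{1/\lambda}+z_j^{1/\lambda})$ and equals
$$2^{-\lambda-1}(z_i+z_j)-\frac{z_iz_j}{(z_i^{1/\lambda}+z_j^{1/\lambda})^\lambda}.$$
This expression vanishes when $i=j$, so the sum over $i<j$ is half the sum over all $i,j$. The first term then sums to the constant $2^{-\lambda-1}$, which gives the stated regularizer. ∎
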